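# A SHORT CONVERGENCE PROOF FOR TWO INERTIAL SHRINKING PROJECTION ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Xu proved the strong convergence of two inertial shrinking projection algorithms for a monotone variational inclusion coupled with a hierarchical fixed point problem. We give a short, self-contained proof of both theorems, under slightly weaker conditions on the parameters. As in their work, the two nonexpansive mappings are assumed to have a common fixed point that solves the inclusion, and the iterates must lie where the operators are defined. Once the iterates are known to converge in norm, a single inequality gives all three equations that characterize a solution. Weak convergence, demiclosedness and firm nonexpansiveness are not used.

**Keywords.** Hierarchical fixed point problem; Inertial algorithm; Shrinking projection method; Strong convergence; Variational inclusion.

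## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_Kx$ is the point of $K$ nearest to $x$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$ in its domain, and we put $\operatorname{Fix}(T)=\{x\in C:Tx=x\}$. For $\chi>0$, a mapping $A$ is *$\chi$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\chi\|Ax-Ay\|^2$ on its domain. An operator $B:H\to2^H$ is *monotone* if $\langle p-q,x-y\rangle\ge0$ whenever $p\in Bx$ and $q\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

For such $A$ and $B$, the monotone variational inclusion problem is to

$$\text{find } x^*\in C \text{ such that } 0\in Ax^*+Bx^*. \tag{1.1}$$

For nonexpansive $S$ and $T$, the hierarchical fixed point problem of Moudafi and Maingé [1] is to

$$\text{find } x^*\in\operatorname{Fix}(T) \text{ such that } \langle x^*-Sx^*,x^*-x\rangle\le0,\quad\forall x\in\operatorname{Fix}(T). \tag{1.2}$$

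We write $\Phi$ and $\Psi$ for the solution sets of (1.1) and (1.2), and set $\Upsilon=\Phi\cap\Psi\cap\operatorname{Fix}(S)$.

In 2007, Moudafi [2] approached (1.2) by a Mann iteration built from convex combinations of $S$ and $T$. In 2015, Malitsky and Semenov [3] gave a hybrid method for variational inequalities that avoids the extrapolation step. Kazmi et al. [4] carried this idea over to the pair (1.1)–(1.2). In 2020, Tan and Xu [5] added inertia and used the shrinking sets of Takahashi, Takeuchi and Kubota [6]. They showed that the resulting algorithms, (3.1) and (4.1) below, converge strongly to $P_\Upsilon x_0$ when $\Upsilon\ne\emptyset$ and the parameters satisfy the bounds recalled in Remark 3.1.

Their proof for (3.1), the only one we know, has thirty-one numbered displays. It estimates a chain of residuals, in part through firm nonexpansiveness of the resolvent, and passes to weak cluster points by demiclosedness. It then verifies (1.2) by a linearization argument, and obtains norm convergence last.

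It is known that shrinking projections permit the opposite order. Kimura and Takahashi [7] obtained norm convergence from the Mosco convergence of the nested sets, and Bauschke, Chen and Wang [8] obtained it by a Cauchy argument. Zhou, Tan and Li [9] and Uba [10] use the Cauchy argument for inertial schemes. We use it too, in Lemma 2.2, and claim no novelty for it. It leaves two tasks. The first is to control the auxiliary sequence $\{z_n\}$ in (3.1), which has its own recursion, unlike those in [8, 9, 10]. The second is to show that the limit solves each of the problems. The abstract theorems of [8, 10] take an implication of this kind as a hypothesis, and most of the estimates in [5] are spent on it.

In this paper, the first task is settled by inserting the limit itself into the inequality that defines the shrinking sets. For the second, we write the averaging step as a mean of three points and keep its variance. The variance is forced to zero, and its three terms give the equations for the inclusion, for $S$ and for $T$. This use of strict convexity is in the spirit of Bruck's classical description of the fixed points of a convex combination of nonexpansive mappings [11].

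Section 2 proves two elementary lemmas. Sections 3 and 4 treat the two algorithms, and Section 5 illustrates the hypotheses.

## 2. PRELIMINARIES

The algorithms may call for a value of $S$, $T$ or $A$ at a point outside $C$ (Example 5.1). The statements in [5] tacitly assume that these values exist, and we make this explicit.

**Convention.** Each of $S,T,A$ maps some set containing $C$ into $H$ and satisfies its defining inequality on that set. The algorithm under discussion is assumed to evaluate it only there. The sets $\Phi$, $\Psi$, $\operatorname{Fix}(S)$ and $\operatorname{Fix}(T)$ remain subsets of $C$.

This includes the setting $S,T:C\to C$, $A:C\to H$ of [5]. If the three domains are $H$, the assumption on evaluations holds automatically.

We use three standard facts; see [12].

(1) If $K\subset H$ is nonempty, closed and convex, then

$$\|p-P_Kx\|^2\le\|p-x\|^2-\|P_Kx-x\|^2,\quad\forall x\in H,\ p\in K. \tag{2.1}$$

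(2) If $y=\sum_i\lambda_ia_i$ is a finite convex combination, then

$$\|y-u\|^2+\sum_i\lambda_i\|a_i-y\|^2=\sum_i\lambda_i\|a_i-u\|^2,\quad\forall u\in H. \tag{2.2}$$

To see this, expand $\|(a_i-y)+(y-u)\|^2$ and use $\sum_i\lambda_i(a_i-y)=0$.

(3) If $B$ is maximal monotone and $\mu>0$, then the resolvent $J_\mu^B=(I+\mu B)^{-1}$ is single-valued, defined on all of $H$, and nonexpansive.

**Lemma 2.1.** *Let $A$ be $\chi$-inverse strongly monotone, let $B$ be maximal monotone, and let $0<\mu\le2\chi$. Then $G=J_\mu^B(I-\mu A)$ is nonexpansive on the domain of $A$, and*

$$\Upsilon=\{u\in C:Gu=Su=Tu=u\}.$$

*Proof.* By fact (3) and the inequality for $A$,

$$\|Gx-Gy\|^2\le\|x-y-\mu(Ax-Ay)\|^2\le\|x-y\|^2-\mu(2\chi-\mu)\|Ax-Ay\|^2\le\|x-y\|^2.$$

For $u\in C$, the equation $Gu=u$ says that $u-\mu Au\in u+\mu Bu$, that is, $u\in\Phi$. If $Su=u$, the inequality in (1.2) reads $0\le0$, so $u\in\Psi$ exactly when $Tu=u$. □

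**Lemma 2.2** (cf. [7, 8]). *Let $C_0\supset C_1\supset\cdots$ be closed convex sets with $K=\bigcap_nC_n\neq\emptyset$. Let $x_0\in C_0$ and $x_n=P_{C_n}x_0$. Then $x_n\to P_Kx_0$ in norm.*

*Proof.* Put $d_n=\|x_n-x_0\|$. This sequence is nondecreasing and bounded by $\operatorname{dist}(x_0,K)$, so it converges. For $m\ge n$ we have $x_m\in C_n$, and (2.1) gives $\|x_m-x_n\|^2\le d_m^2-d_n^2$. Thus $\{x_n\}$ is Cauchy. Its limit lies in every $C_n$ and is within $\operatorname{dist}(x_0,K)$ of $x_0$, so it is $P_Kx_0$. □

## 3. THE ALGORITHM WITHOUT AN EXTRAPOLATING STEP

**Theorem 3.1.** *Let $S,T$ be nonexpansive and let $A$ be $\chi$-inverse strongly monotone, with domains as in the Convention. Let $B:H\to2^H$ be maximal monotone. Suppose that $\Upsilon\ne\emptyset$ and that*

- (C1) *$\{\delta_n\}\subset\mathbb R$ is bounded;*
- (C2) *$\{\psi_n\}\subset[0,\psi]$ for some $\psi<1$;*
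- (C3) *$\{\nu_n\}\subset[0,1]$, $\limsup_n\psi_n\nu_n>0$ and $\limsup_n\psi_n(1-\nu_n)>0$;*
- (C4) *$0<\mu\le2\chi$.*

*Starting from $C_0=C$ and any $x_{-1},x_0,z_0\in C$, let, for $n\ge0$,*

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=(1-\psi_n)w_n+\psi_n\big(\nu_nSz_n+(1-\nu_n)Tz_n\big),\\
z_{n+1}=J_\mu^B(y_n-\mu Ay_n),\\
C_{n+1}=\{p\in C_n:\|z_{n+1}-p\|^2\le(1-\psi_n)\|w_n-p\|^2+\psi_n\|z_n-p\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{3.1}$$

*Then all the projections exist, and $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Upsilon x_0$.*

*Proof.* Let $G$ be as in Lemma 2.1, so that $z_{n+1}=Gy_n$. We proceed in three steps.

**Step 1.** *Each $C_n$ is closed, convex and contains $\Upsilon$.* The point $y_n$ is a convex combination of $w_n$, $Sz_n$ and $Tz_n$, with variance

$$V_n=(1-\psi_n)\|w_n-y_n\|^2+\psi_n\nu_n\|Sz_n-y_n\|^2+\psi_n(1-\nu_n)\|Tz_n-y_n\|^2.$$

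Every $u\in\Upsilon$ is fixed by the nonexpansive mappings $G,S,T$. Hence (2.2) gives

$$\begin{aligned}
\|z_{n+1}-u\|^2+V_n&\le\|y_n-u\|^2+V_n\\
&=(1-\psi_n)\|w_n-u\|^2+\psi_n\nu_n\|Sz_n-u\|^2+\psi_n(1-\nu_n)\|Tz_n-u\|^2\\
&\le(1-\psi_n)\|w_n-u\|^2+\psi_n\|z_n-u\|^2.
\end{aligned}\tag{3.2}$$

So $u$ satisfies the inequality defining $C_{n+1}$. That inequality is affine in $p$, because the terms $\|p\|^2$ cancel. The claim, and with it the existence of the projections, follows by induction.

**Step 2.** *The sequences $\{x_n\}$, $\{w_n\}$, $\{z_n\}$ have a common strong limit.* Let $K=\bigcap_nC_n\supset\Upsilon$. Lemma 2.2 gives $x_n\to x^*:=P_Kx_0\in C$, and then $w_n\to x^*$ by (C1). Put $a_n=\|z_n-x^*\|^2$ and $b_n=\|w_n-x^*\|^2$. Since $x^*\in C_{n+1}$,

$$a_{n+1}\le(1-\psi_n)b_n+\psi_na_n\le b_n+\psi a_n.$$

By the first inequality, $a_n\le\max\{a_0,\sup_kb_k\}$ for all $n$. So $L=\limsup_na_n$ is finite, and the second inequality gives $L\le\psi L$. Thus $L=0$ and $z_n\to x^*$.

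**Step 3.** *The limit is $P_\Upsilon x_0$.* Fix $u\in\Upsilon$. By Step 2, both $\|z_{n+1}-u\|^2$ and the last line of (3.2) tend to $\|x^*-u\|^2$. Therefore $V_n\to0$, and so each of its three nonnegative terms tends to zero.

Since $1-\psi_n\ge1-\psi>0$, the first term gives $y_n\to x^*$. Hence $Gx^*=\lim_nGy_n=\lim_nz_{n+1}=x^*$. By continuity of $S$ and $T$, the other two terms give

$$\Big(\limsup_n\psi_n\nu_n\Big)\|Sx^*-x^*\|^2=0,\qquad\Big(\limsup_n\psi_n(1-\nu_n)\Big)\|Tx^*-x^*\|^2=0.$$

So $Sx^*=Tx^*=x^*$ by (C3), and $x^*\in\Upsilon$ by Lemma 2.1. As $x^*$ is the unique point of $K\supset\Upsilon$ nearest to $x_0$, it is also the unique point of $\Upsilon$ nearest to $x_0$. □

**Remark 3.1.**

(i) Theorem 3.1 contains [5, Theorem 3.1], where the choice $C_0=C$ is implicit. The hypotheses there are that $\{\delta_n\}$ is bounded, that $0<\psi_n\le\psi<1/(1+\sigma)$ for some $\sigma\in(0,1)$, that $\liminf_n\psi_n>0$, that $\{\nu_n\}$ lies in a compact subinterval of $(0,1)$, and that $0<\mu<2\chi$. These imply (C1)–(C4). Our conditions also admit $\mu=2\chi$ and, for instance, $\psi_n=1/2$ with $\nu_n$ alternating between $0$ and $1$.

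(ii) Inequality (3.2) is a variant of [5, (3.2)–(3.4)]. The remainder kept there for the averaging step is a multiple of $\|Sz_n-Tz_n\|^2$, which does not locate $y_n$. Further estimates on $Ay_n-Au$ and on the resolvent are then used to do so. The first term of $V_n$ replaces all of them.

(iii) A contraction estimate for $\{z_n\}$ also appears in [5], at the moving point $x_{n+1}$. Using the fixed point $x^*\in K$ instead removes the cross terms, the parameter $\sigma$ and the summability argument.

## 4. THE ALGORITHM EVALUATED AT THE INERTIAL POINT

**Theorem 4.1.** *Let $S,T,A,B$ be as in Theorem 3.1, with domains as in the Convention. Suppose that $\Upsilon\neq\emptyset$ and that* (C1)–(C4) *hold. Starting from $C_0=C$ and any $x_{-1},x_0\in C$, let, for $n\ge0$,*

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=(1-\psi_n)w_n+\psi_n\big(\nu_nSw_n+(1-\nu_n)Tw_n\big),\\
z_n=J_\mu^B(y_n-\mu Ay_n),\\
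C_{n+1}=\{p\in C_n:\|z_n-p\|^2\le\|w_n-p\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{4.1}$$

*Then all the projections exist, and $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_\Upsilon x_0$.*

*Proof.* Define $V_n$ as before, with $Sw_n,Tw_n$ in place of $Sz_n,Tz_n$. Since now $z_n=Gy_n$, the computation (3.2) becomes

$$\|z_n-u\|^2+V_n\le\|w_n-u\|^2,\quad\forall u\in\Upsilon. \tag{4.2}$$

As in Step 1, the sets $C_n$ are closed, convex and contain $\Upsilon$. With $K=\bigcap_nC_n$, Lemma 2.2 and (C1) show that $x_n$ and $w_n$ tend to $x^*=P_Kx_0$. Since $x^*\in C_{n+1}$, we have $\|z_n-x^*\|\le\|w_n-x^*\|\to0$.

Now (4.2) forces $V_n\to0$. As in Step 3, the first term of $V_n$ gives $y_n\to x^*$, so $Gx^*=\lim_nz_n=x^*$, and the other two give $Sx^*=Tx^*=x^*$. Thus $P_Kx_0=x^*\in\Upsilon\subset K$, which implies $x^*=P_\Upsilon x_0$. □

**Remark 4.1.** The hypotheses of [5, Theorem 4.1] are those listed in Remark 3.1(i), so that theorem is contained in Theorem 4.1.

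## 5. EXAMPLES

The proofs above do not depend on this section. In all three examples, $H=\mathbb R$ and $B=0$.

**Example 5.1.** The iterates can leave $C$. Take $C=[0,1]$, and let $S=T=I$ and $A=0$ be defined on $C$ only. Let $x_{-1}=0$, $x_0=z_0=1$, $\delta_0=1$ and $\psi_0=1/2$. Then $w_0=2$. In (3.1) we get $y_0=3/2$, so $Ay_0$ is undefined, and in (4.1) $Sw_0$ is undefined. Some convention on domains is therefore needed.

**Example 5.2.** The bound $\psi<1$ cannot be dropped from our theorems. Take $C=\mathbb R$, $A=I$, $\chi=1$, $\mu=2$ and $S=T=-I$. Then $G=-I$ and $\Upsilon=\{0\}$. Let $\psi_n=1$, $\nu_n=1/2$, $\delta_n=0$, and let all initial points equal $1$. Both algorithms give $C_n=\mathbb R$ and $x_n=z_n=1$ for every $n$.

**Example 5.3.** Some lower bound on the weights is needed in Theorem 4.1. Take $C=\mathbb R$, $A=0$, $S=0$ and $T=I$, so that $\Upsilon=\{0\}$. Let $\delta_n=0$, $x_{-1}=x_0=1$ and $\psi_n\nu_n>0$. Algorithm (4.1) gives $z_n=(1-\psi_n\nu_n)x_n$ and $C_{n+1}=(-\infty,x_{n+1}]$, where $x_{n+1}=(1-\psi_n\nu_n/2)x_n$. If $\sum_n\psi_n\nu_n<\infty$, then $\{x_n\}$ has a positive limit, which is not in $\Upsilon$.

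**Remark 5.1.** The obstruction in Example 5.1 can always be removed without changing $\Upsilon$. The mappings $SP_C$ and $TP_C$ are nonexpansive extensions to $H$ of $S|_C$ and $T|_C$. Moreover, $A$ is $\chi$-inverse strongly monotone exactly when $I-2\chi A$ is nonexpansive. By the Kirszbraun–Valentine theorem [13], every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. So $A$ has a $\chi$-inverse strongly monotone extension to $H$. With any such extensions, both algorithms are defined for all $n$, and Theorems 3.1 and 4.1 apply under their remaining hypotheses.

## References

[1] A. Moudafi, P.E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. 2006 (2006), 95453.

[2] A. Moudafi, Krasnoselski–Mann iteration for hierarchical fixed-point problems, Inverse Probl. 23 (2007), 1635.

[3] Y.V. Malitsky, V.V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim. 61 (2015), 193–202.

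[4] K.R. Kazmi, R. Ali, S. Yousuf, M. Shahzad, A hybrid iterative algorithm for solving monotone variational inclusion and hierarchical fixed point problems, Calcolo 56 (2019), 34.

[5] B. Tan, S. Xu, Strong convergence of two inertial projection algorithms in Hilbert spaces, J. Appl. Numer. Optim. 2 (2020), 171–186.

[6] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[7] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356–363.

[8] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639 (2012).

[9] Z. Zhou, B. Tan, S. Li, An inertial shrinking projection algorithm for split common fixed point problems, arXiv:2004.04321 (2020).

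[10] M.O. Uba, Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings, arXiv:2606.00528 (2026).

[11] R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[13] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83–93.
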